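# The Mutual Information Region to Within Seven Bits, Given the Gray–Wyner Region

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information region of a finite pair $(X,Y)$ is a 3-dimensional convex body equivalent to the rate region of the extended Gray–Wyner system. Its upper boundary is given by the Gray–Wyner region. We determine the rest of the body, for every source, to within 7 bits in each of $I(X;U|Y)$, $I(Y;U|X)$ and $I(X;Y|U)$. The main step shows that the tradeoff among $I(X;U)$, $H(Y|X,U)$ and $I(X;U|Y)$ is a conditional rate–distortion function of the scalar $-\log p(Y|X)$, with an error of at most 4 bits in the first two quantities and no error in the third. For i.i.d. sources with positive conditional information variance, this gives a Gaussian approximation of the tradeoff. We also show that, when neither variable is a function of the other, the asymptotic mutual information region differs from its closure only on five segments. We determine it exactly when the joint pmf is an invertible matrix with positive entries.

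## I. Introduction

Li and El Gamal [1] extended the Gray–Wyner system [2] by two decoders with complementary causal side information. They showed that the rate region of this system is equivalent to the *mutual information region* $\mathscr I_{XY}$. In the coordinates of their figures, this is the set of triples

$$
\alpha=I(X;U|Y),\qquad \beta=I(Y;U|X),\qquad \gamma=I(X;Y)-I(X;Y|U)
$$

over all $p_{U|XY}$. Writing $h_1=H(X|Y)$ and $h_2=H(Y|X)$, we have

$$
I(X;U)=\alpha+\gamma,\quad I(Y;U)=\beta+\gamma,\quad H(X|Y,U)=h_1-\alpha,\quad H(Y|X,U)=h_2-\beta. \tag{1}
$$

The region is compact and convex [1, Prop. 2]. It projects onto the rectangle $[0,h_1]\times[0,h_2]$, so it lies between a ceiling $\gamma=\Gamma(\alpha,\beta)$ and a floor. The Gray–Wyner region determines the ceiling. Moreover, by [1, Prop. 4], the closure of the asymptotic region $\mathscr I^\infty_{XY}=\bigcup_n\frac1n\mathscr I_{X^nY^n}$ is

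$$
\mathscr J_{XY}=\big\{(\alpha,\beta,\gamma):\ 0\le\alpha\le h_1,\ 0\le\beta\le h_2,\ -\min\{\alpha,\beta\}\le\gamma\le\Gamma(\alpha,\beta)\big\},
$$

and this set describes the system with noncausal side information. The whole effect of causality is therefore in the floor.

In this paper we ask what determines the floor. We show that, up to a universal constant, $\mathscr I_{XY}$ is obtained from $\mathscr J_{XY}$ by three cuts. One is a plane. The other two are rate–distortion functions of the real random variables $-\log p(Y|X)$ and $-\log p(X|Y)$, and are given by convex programs. We then study which boundary points of $\mathscr J_{XY}$ are reached at a finite blocklength, a matter left undecided in [1].

Work on the closely related region of tension and extension profile [3]–[5] has concentrated on the ceiling and on the asymptotic closure. In particular, the shape function of Matveev and Romashchenko [4] deliberately discards the nonadditive part studied here. Yu [6] evaluated the region for doubly symmetric binary and Gaussian sources.

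For general sources, the closest results concern one point of the floor, the excess functional information, where $I(X;U)=H(Y|X,U)=0$. The strong functional representation lemma [7] bounds it by a logarithm, and Sriramu and Wagner [8] found its growth for i.i.d. sources. Hill, Alajaji, Linder and Flamich [9] determined it to within $\log e$ bits; see also Li [10]. Bounds that allow $I(X;U)>0$ were given by Zamani, Oechtering and Skoglund [11]. We give matching bounds for the two-parameter surface obtained by relaxing both constraints, and then for the whole body. An exact and efficient description is unlikely, since deciding whether the excess functional information vanishes is NP-complete [12].

Section II establishes the rate–distortion characterization. Section III uses it to approximate $\mathscr I_{XY}$. Section IV treats i.i.d. sources and the boundary of $\mathscr I^\infty_{XY}$.

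### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite and all their letters have positive probability. Logarithms are base 2, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. A countably valued $U$ also gives a point of $\mathscr I_{XY}$, by truncation and compactness.

Let $\kappa=(\log e)/e<0.531$. Jensen's inequality and the bound $z^+\le\kappa2^z$ give

$$
\mathsf E\,2^{-\xi}\le1\quad\Longrightarrow\quad \mathsf E\,\xi\ge0\ \text{ and }\ \mathsf E\,\xi^-\le\kappa. \tag{2}
$$

We use the strong functional representation lemma [7]: for every finite pair $(A,B)$ there is a $W$ independent of $A$ with $H(B|A,W)=0$ and $I(A;W|B)\le\log(I(A;B)+1)+4$. It can be taken to have finitely many values.

## II. Relaxed Excess Functional Information and a Rate–Distortion Function

For $D_1,D_2\ge0$, define the **relaxed excess functional information**

$$
\Psi_{X\to Y}(D_1,D_2)=\min\big\{I(X;U|Y):\ I(X;U)\le D_1,\ H(Y|X,U)\le D_2\big\}.
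$$

Its value at $(0,0)$ is the excess functional information, and its zero set describes the privacy funnel [13].

Let $T=-\log p(Y|X)$, and define the **rate–distortion function**

$$
\rho_{X\to Y}(D_1,D_2)=\min\big\{I(T;S|Y):\ \mathsf E(S-T)^+\le D_1,\ \mathsf E(T-S)^+\le D_2\big\},
$$

where $S$ is a real random variable. We may restrict $S$ to the finitely many values of $T$. Indeed, clip $S$ to the interval spanned by these values, and round it at random, without bias, to an adjacent value. This increases neither the rate nor the distortions. Hence the minimum is attained and is a finite convex program.

**Theorem 1.** *For every finite pair $(X,Y)$ and all $D_1,D_2\ge0$,*

$$
\rho_{X\to Y}(D_1+3,D_2+3)\le\Psi_{X\to Y}(D_1,D_2),\qquad 
\Psi_{X\to Y}(D_1+4,D_2+4)\le\rho_{X\to Y}(D_1,D_2).
$$

The intuition is that a hash of $Y$ of length $s$ leaks about $(s-T)^+$ bits on $X$, and leaves about $(T-s)^+$ bits of $Y$ unknown to an observer of $X$. Adapting the length to $T$ costs $I(T;S|Y)$. Note that the upper bound on $\Psi_{X\to Y}$ needs both arguments to be at least 4, so it does not replace [9] at $(0,0)$.

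For $a,b>0$, let

$$
d(z)=az^-+bz^+,\qquad \Lambda(d)=\min_S\big\{I(T;S|Y)+\mathsf E\,d(T-S)\big\}.
$$

The function $d$ is subadditive and positively homogeneous. The first two items below are the classical optimality conditions of rate–distortion theory [14].

**Lemma 1.** *Let $S$ be a finitely valued minimizer, let $q(s|y)$ be its pmf given $Y=y$, and let $G_y(t)=-\log\sum_sq(s|y)2^{-d(t-s)}$ for $t\in\mathbb R$.*

1. *Test channel. $p(s|t,y)=q(s|y)2^{G_y(t)-d(t-s)}$ and $\Lambda(d)=\mathsf E\,G_Y(T)$.*
2. *Optimality. $\mathsf E\big[2^{G_y(T)-d(T-s)}\,\big|\,Y=y\big]\le1$ for all $y$ and all $s\in\mathbb R$.*
3. *Slopes. All difference quotients of $G_y$ lie in $[-a,b]$.*
4. *Scaling. $\Lambda(d)\le\Lambda(\epsilon d)+\log(1/\epsilon)$ for $0<\epsilon<1$, and $\mathsf E\,d(T-S)\le\log e$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Let

$$
M(a,b)=\min_U\big\{I(X;U|Y)+aI(X;U)+bH(Y|X,U)\big\}.
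$$

The epigraphs of $\Psi_{X\to Y}$ and $\rho_{X\to Y}$ are convex, and each is a compact set plus $[0,\infty)^3$. Each is therefore the intersection of its supporting half-spaces with strictly positive normals. So it suffices to prove, for all $a,b>0$, that

$$
\Lambda(d)-3(a+b)\le M(a,b)\le\Lambda(d)+4(a+b). \tag{3}
$$

Put $\lambda=1+a+b$, $a_0=a/\lambda$, $b_0=b/\lambda$ and $d_0=d/\lambda$, so that $1-a_0-b_0=1/\lambda$. Take $S,q,G_y$ from Lemma 1 **applied to $d_0$**, and define

$$
\phi_y(t)=t-G_y(t).
$$

The difference quotients of $\phi_y$ lie in $[1-b_0,1+a_0]$. In particular, $\phi_y$ is an increasing bijection of $\mathbb R$.

The lower bound in (3) is proved in Appendix B. For the upper bound we hide one point in a Poisson process. The analysis is in the spirit of the Poisson matching lemma [15].

*Construction.* Generate $S$ from $(T,Y)$ by the test channel, and let $Z=(Y,S)$. For each $z=(y,s)$ with $q(s|y)>0$, set

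$$
\nu(z)=q(s|y)2^{-\phi_y(s)}.
$$

Let $\Pi=(\Pi_z)$ have independent Poisson entries with means $\nu(z)$, independently of $(X,Z)$, and let $\pi$ be its pmf. Obtain $U$ from $\Pi$ by adding 1 to the entry indexed by $Z$.

*Information bounds.* Since $U$ depends on $X$ only through $Z$,

$$
I(X;U|Y)\le I(X;S|Y)=I(T;S|Y). \tag{4}
$$

We have $p(u|z)=\pi(u)u_z/\nu(z)$. Hence $p(u|x)=\pi(u)\omega_x(u)$, where $\omega_x(u)=\sum_zp(z|x)u_z/\nu(z)$. Let $W=\log\big(\nu(Z)/p(Z|X)\big)$. Then $\mathsf E[\omega_X(U)\,|\,X,Z]=1+2^{-W}$, so Jensen's inequality gives

$$
I(X;U)\le\mathsf E\log\omega_X(U)\le\mathsf E\log(1+2^{-W})\le\mathsf E\,W^-+1. \tag{5}
$$

Since $U_Z\ge1$, Bayes' rule gives $p(Z|X,U)\ge2^{-W}/\omega_X(U)$. Therefore

$$
H(Y|X,U)\le H(Z|X,U)\le\mathsf E\big[W+\log(1+2^{-W})\big]\le\mathsf E\,W^++1. \tag{6}
$$

*Analysis of the distortion.* By item 1 of Lemma 1,

$$
W=\phi_Y(T)-\phi_Y(S)+d_0(T-S).
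$$

The bounds on the slopes of $\phi_y$ show that $0\le W\le(1+a_0+b_0)(T-S)$ if $T\ge S$, and that $T-S\le W\le0$ if $T<S$. In both cases

$$
d(W)\le(1+a_0+b_0)\,d(T-S)=\big(1+2(a+b)\big)\,d_0(T-S).
$$

Combining this with (4)–(6) and item 4 of Lemma 1,

$$
M(a,b)\le\Lambda(d_0)+(a+b)(2\log e+1)\le\Lambda(d)+4(a+b).\qquad\blacksquare
$$

## III. The Mutual Information Region to Within a Constant

Define $\rho_{Y\to X}$ by exchanging $X$ and $Y$, and let

$$
\Sigma=\mathsf E\min\{-\log p(X|Y),\,-\log p(Y|X)\}=\mathsf E\log\frac{\min\{p(X),p(Y)\}}{p(X,Y)}.
$$

**Theorem 2.** *For a finite pair $(X,Y)$, let $\widehat{\mathscr I}_{XY}$ be the set of $(\alpha,\beta,\gamma)\in\mathscr J_{XY}$ such that*

$$
\begin{aligned}
\alpha&\ge\rho_{X\to Y}(\alpha+\gamma+3,\ h_2-\beta+3),\\
\beta&\ge\rho_{Y\to X}(\beta+\gamma+3,\ h_1-\alpha+3),\\
\gamma&\ge-\Sigma-1.
\end{aligned}
$$

*Then*

$$
\mathscr I_{XY}\subseteq\widehat{\mathscr I}_{XY}\subseteq\mathscr I_{XY}+[-7,7]^3.
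$$

The planar cut is handled by the following lemma, proved in Appendix C. For independent $X,Y$, its case $I(X;U)=I(Y;U)=0$ is item 4 of [1, Prop. 3].

**Lemma 2.** *Every $U$ satisfies $\gamma\ge-\Sigma-1$. Choose one of $I(X;U)$, $H(X|Y,U)$ and one of $I(Y;U)$, $H(Y|X,U)$. Then some $U$ makes both chosen quantities zero and has $\gamma\le-\Sigma+1$.*

*Proof of Theorem 2.* The first inclusion follows from (1), Theorem 1 and Lemma 2. For the second, fix $w=(\alpha,\beta,\gamma)\in\widehat{\mathscr I}_{XY}$. By the separating hyperplane theorem, it suffices to find, for each $c\in\mathbb R^3$, a point $v\in\mathscr I_{XY}$ with

$$
c^Tv\le c^Tw+7\|c\|_1.
$$

*Case 1: $c_3\le0$.* Take $v=(\alpha,\beta,\Gamma(\alpha,\beta))$.

*Case 2: $c_3>0$ and $\theta=c_3-c_1^+-c_2^+\ge0$.* Up to an additive constant, the linear form is

$$
c_1^+(\alpha+\gamma)+c_1^-(h_1-\alpha)+c_2^+(\beta+\gamma)+c_2^-(h_2-\beta)+\theta\gamma.
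$$

At $w$ this is at least $-\theta(\Sigma+1)$. At most one of $c_1^+,c_1^-$ and at most one of $c_2^+,c_2^-$ is nonzero. So Lemma 2 gives a $v$ at which the first four terms vanish and the last is at most $-\theta(\Sigma-1)$. The loss is at most $2\theta\le2c_3$.

*Case 3: $c_1,c_2\ge0$ and $0<c_3<c_1+c_2$.* Here $c^Tw\ge(c_1+c_2-c_3)\min\{\alpha,\beta\}\ge0$. Take $v=0$.

*Case 4: $c_2<0<c_3<c_1$.* Up to an additive constant, the linear form is

$$
c_3(\alpha+\gamma)+|c_2|(h_2-\beta)+(c_1-c_3)\alpha.
$$

By the first defining inequality of $\widehat{\mathscr I}_{XY}$ and Theorem 1, some $U$ satisfies

$$
I(X;U)\le\alpha+\gamma+7,\qquad H(Y|X,U)\le h_2-\beta+7,\qquad I(X;U|Y)\le\alpha.
$$

The loss is at most $7(c_3+|c_2|)$.

The only remaining case, $c_1<0<c_3<c_2$, is symmetric to Case 4. $\blacksquare$

We record two consequences.

**Extended Gray–Wyner system.** By [1, Thm. 1], the causal rate region consists of the tuples that dominate

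$$
\big(\alpha+\beta+\gamma,\ H(X)-\alpha-\gamma,\ H(Y)-\beta-\gamma,\ h_1-\alpha,\ h_2-\beta\big)
$$

for some point of $\mathscr I_{XY}$. Using $\widehat{\mathscr I}_{XY}$ instead gives an outer bound. Every tuple in this bound becomes achievable after adding $(21,14,14,7,7)$, whatever the alphabet sizes.

**Biregular sources.** Let $(X,Y)$ be a uniformly random edge of a biregular bipartite graph, as in [4]. Then both rate–distortion functions vanish and $\Sigma=\min\{h_1,h_2\}$, so $\widehat{\mathscr I}_{XY}=\mathscr J_{XY}$. Thus the entire region tensorizes up to a constant:

$$
\mathscr I_{XY}\subseteq\tfrac1n\mathscr I_{X^nY^n}\subseteq\mathscr I_{XY}+[-7,7]^3\quad\text{for all }n.
$$

## IV. I.I.D. Sources and the Asymptotic Mutual Information Region

### A. Gaussian approximation

Because Theorem 1 loses nothing in the rate, it yields asymptotics with vanishing error. Write $\Psi_n=\Psi_{X^n\to Y^n}$ for $n$ i.i.d. copies, and let $V=\mathsf E\,\mathrm{Var}(T|Y)$. For a standard Gaussian $N$, let

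$$
\rho_{\mathcal N}(\delta_1,\delta_2)=\inf\big\{I(N;S):\ \mathsf E(S-N)^+\le\delta_1,\ \mathsf E(N-S)^+\le\delta_2\big\}.
$$

**Theorem 3.** *Suppose $V>0$. There is a constant $C$, depending only on $p_{XY}$, such that for all $n$ and all $D_1,D_2>C$,*

$$
\rho_{\mathcal N}\Big(\frac{D_1+C}{\sqrt{nV}},\frac{D_2+C}{\sqrt{nV}}\Big)\le\Psi_n(D_1,D_2)\le\rho_{\mathcal N}\Big(\frac{D_1-C}{\sqrt{nV}},\frac{D_2-C}{\sqrt{nV}}\Big).
$$

*In particular, if $D_1,D_2\to\infty$ and $D_1,D_2=o(\sqrt n)$, then*

$$
\Psi_n(D_1,D_2)=\frac12\log\frac{2\pi nV}{e}-2\log\big(\sqrt{D_1}+\sqrt{D_2}\big)+o(1).
$$

The proof is in Appendix D. The formula shows how the $\frac12\log n$ redundancy of exact channel synthesis [8] decreases when $U$ may leak $D_1$ bits about $X^n$ and leave $D_2$ bits of $Y^n$ undetermined.

### B. Boundary points

Assume without loss of generality that $h_1\ge h_2$. Consider the following five segments of $\mathscr J_{XY}$, some of which may be single points:

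$$
\begin{aligned}
F_1&=\{(0,\beta,0):0\le\beta\le h_2\}, & F_2&=\{(0,h_2,\gamma):0\le\gamma\le I(X;Y)\},\\
F_3&=\{(\alpha,0,0):0\le\alpha\le h_1\}, & F_4&=\{(h_1,0,\gamma):0\le\gamma\le I(X;Y)\},\\
F_5&=\{(\alpha,h_2,-h_2):h_2\le\alpha\le h_1\}.
\end{aligned}
$$

The segments $F_1,F_3$ express perfect privacy, and $F_2,F_4$ express zero-error coding with side information. On $F_5$, the variable $U$ is independent of $Y$ but reveals $Y$ to anyone who knows $X$. Let $\ell(x)=\sum_yp(x|y)$. The single-letter criterion $\max_x\ell(x)\le1$ for the existence of such a $U$ is due to Cavounidis, Furlan and Georgiadis-Harris [16].

**Theorem 4.** *Suppose $h_1\ge h_2>0$.*

1. *Exceptional set. Every point of $\mathscr J_{XY}$ outside $F_1\cup\dots\cup F_5$ belongs to $\mathscr I^\infty_{XY}$.*
2. *The segment $F_5$. If $\ell(x)>1$ for some $x$, then $\mathscr I^\infty_{XY}$ contains no point of $F_5$. If $\ell\equiv1$, it contains exactly the point with $\alpha=h_1$. Otherwise it contains that point and every point of $F_5$ with $\alpha>h_2$.*
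3. *Invertible sources. Suppose the matrix $p(x,y)$ is square, invertible and has positive entries. Then the only points of $F_1\cup\dots\cup F_5$ in $\mathscr I^\infty_{XY}$ are the three given by $U=\emptyset,X,Y$, together with $(h_1,h_2,-h_2)$ when $\ell\equiv1$.*

The proof is in Appendix E. For general sources we do not determine the attained parts of $F_1,\dots,F_4$, nor the endpoint $\alpha=h_2$ in the last case of item 2. The first problem includes the Shannon capacity $\Theta$ of vertex-transitive graphs. Indeed, the least attained $I(Y^n;U)$ on $F_2$ is the Körner entropy of the $n$th strong power of the confusability graph on $\mathcal Y$. For a vertex-transitive graph and uniform $Y$, its normalized limit is $\log|\mathcal Y|-\log\Theta$.

## Appendix

### A. Proof of Lemma 1

The quantity $I(T;S|Y)$ is the least expected divergence of $p_{S|T,Y}$ from a kernel $q(\cdot|Y)$. Minimizing first over the channel, the Gibbs variational principle gives

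$$
\Lambda(d)=\min_q\ \mathsf E\Big[-\log\int2^{-d(T-s)}\,q(ds|Y)\Big], \tag{7}
$$

where $q$ ranges over all probability kernels from $\mathcal Y$ to $\mathbb R$. The conditional pmf of an optimal $S$ attains this minimum, and its channel is the Gibbs channel. This is item 1.

For item 2, replace $q(\cdot|y)$ in (7) by its mixture with a point mass at $s$, and differentiate at mixing weight zero. Item 3 follows from $d(t-s)\le d(t-t')+d(t'-s)$, which gives $G_y(t)\le G_y(t')+d(t-t')$.

For item 4, let $\zeta$ have density proportional to $2^{-d}$. It is a difference of two independent exponential variables. If $\eta$ is exponential, Laplace transforms show that $\eta/\epsilon$ has the law of $\eta+B\eta'/\epsilon$, where $\eta'$ is a copy of $\eta$, $B\sim\mathrm{Bern}(1-\epsilon)$, and all three are independent. Hence $\zeta/\epsilon$ has the law of $\zeta+\zeta'$ for some independent $\zeta'$. Comparing the two continuous densities,

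$$
\epsilon\,2^{-\epsilon d(z)}=\mathsf E\,2^{-d(z-\zeta')}\quad\text{for all }z.
$$

Convolve an optimal kernel for $\epsilon d$ with the law of $\zeta'$ and substitute it in (7). This gives $\Lambda(d)\le\Lambda(\epsilon d)+\log(1/\epsilon)$.

On the other hand, $\Lambda(\epsilon d)\le\Lambda(d)-(1-\epsilon)\mathsf E\,d(T-S)$. Thus $\mathsf E\,d(T-S)\le\log(1/\epsilon)/(1-\epsilon)$, which tends to $\log e$ as $\epsilon\to1$. $\blacksquare$

### B. Proof of the converse of Theorem 1

We keep $\lambda,a_0,b_0,d_0,G_y,\phi_y$ from Section II. Given a finitely valued $U$, define

$$
J=\log\frac{p(U|X,Y)}{p(U|Y)},\qquad L=\log\frac{p(U|Y)}{p(U)},\qquad K=\log\frac{p(U|X)}{p(U)},
$$

and let $W=T-L-J$. Bayes' rule gives $W=-\log p(Y|X,U)-K$. Hence

$$
W^-\le K^+,\qquad W^+\le-\log p(Y|X,U)+K^-.
$$

Since $\mathsf E\,2^{-K}\le1$, (2) gives $\mathsf EK^-\le\kappa$ and $\mathsf EK^+\le I(X;U)+\kappa$. Therefore

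$$
\mathsf E\,d(W)\le aI(X;U)+bH(Y|X,U)+(a+b)\kappa. \tag{8}
$$

Next define

$$
\hat S=\phi_Y^{-1}(L),\qquad \Delta=J-G_Y(T),\qquad \xi=\Delta+d_0(T-\hat S).
$$

The variable $\hat S$ is a function of $(Y,U)$, and $2^{-J}=p(X|Y)/p(X|Y,U)$. Conditioning on $(Y,U)$ and applying item 2 of Lemma 1, we obtain $\mathsf E\,2^{-\xi}\le1$.

We have $\phi_Y(T)-\phi_Y(\hat S)=W+\Delta$, and the slopes of $\phi_Y$ are at least $1-b_0$. So

$$
(1-b_0)\,d_0(T-\hat S)\le d_0(W+\Delta)\le d_0(W)+d_0(\Delta),
$$

which gives

$$
(1-b_0)\xi\le(1-b_0)\Delta+d_0(\Delta)+d_0(W).
$$

If $\Delta\ge0$, the right side equals $\Delta+d_0(W)$, so $\Delta+d(W)\ge(1-b_0)\xi$. If $\Delta<0$, it equals $(\Delta+d(W))/\lambda$, so $\Delta+d(W)\ge\lambda(1-b_0)\xi=(1+a)\xi$. In both cases

$$
\Delta+d(W)\ge(1-b_0)\xi-(a+b_0)\xi^-.
$$

Taking expectations and using (2),

$$
I(X;U|Y)-\Lambda(d_0)+\mathsf E\,d(W)\ge-(a+b)\kappa. \tag{9}
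$$

By item 4 of Lemma 1, $\Lambda(d_0)\ge\Lambda(d)-\log\lambda\ge\Lambda(d)-(a+b)\log e$. Combining this with (8) and (9),

$$
M(a,b)\ge\Lambda(d)-(a+b)(2\kappa+\log e)\ge\Lambda(d)-3(a+b).\qquad\blacksquare
$$

### C. Proof of Lemma 2

Since $p(x,y|u)\le\min\{p(x|u),p(y|u)\}$, we have $I(X;Y|U)\le-\mathsf E\log\max\{p(X|U),p(Y|U)\}$. Also $\Sigma+I(X;Y)=-\mathsf E\log\max\{p(X),p(Y)\}$. Subtracting and applying Jensen's inequality,

$$
-\gamma-\Sigma\le\mathsf E\log\Big(\frac{p(X)}{p(X|U)}+\frac{p(Y)}{p(Y|U)}\Big)\le1.
$$

For the constructions we decompose into extreme points, as in [17]. Write $p_{XY}$ as a mixture of vertices of the polytope of couplings of $p_X$ and $p_Y$, and let $U$ name the vertex. Then $I(X;U)=I(Y;U)=0$.

The support of a vertex is a forest on $\mathcal X\sqcup\mathcal Y$, since mass could be shifted in both directions around any cycle. Root each tree and assign each edge to its endpoint farther from the root. This assignment is injective, so for each $u$,

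$$
\sum_{(x,y):\,p(x,y|u)>0}\min\{p(x),p(y)\}\le\sum_xp(x)+\sum_yp(y)=2.
$$

By Jensen's inequality,

$$
-\gamma=I(X,Y;U)=\Sigma-\mathsf E\log\frac{\min\{p(X),p(Y)\}}{p(X,Y|U)}\ge\Sigma-1.
$$

Now, given any $U$, take $W$ independent of $(X,U)$ with $H(Y|X,U,W)=0$, and replace $U$ by $(U,W)$. This preserves $I(X;U)$ and does not increase $H(X|Y,U)$. It therefore does not decrease $I(X;Y|U)=H(X|U)-H(X|Y,U)$. Applying this operation, its mirror image, or both in succession to the $U$ above gives the other three choices. $\blacksquare$

### D. Proof of Theorem 3

Let $T_n=-\log p(Y^n|X^n)$ and $\bar T=T_n-\mathsf E[T_n|Y^n]$. Centering does not change the conditional rate–distortion function. Given $Y^n$, the variable $\bar T$ is a sum of independent centered variables bounded by a constant $B$. Its conditional variance $V_n$ is a sum of i.i.d. bounded functions of the $Y_i$, with mean $nV$.

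The mean central limit theorem [18] states that a sum of independent centered variables $\xi_i$ with total variance $\sigma^2>0$ can be coupled with $\sigma N$ at expected distance at most $\sum_i\mathsf E|\xi_i|^3/\sigma^2$. We apply it given $Y^n$, where the bound is at most $B$; the case $V_n=0$ is trivial. Moreover,

$$
\mathsf E\big|\sqrt{V_n}-\sqrt{nV}\big|\le\frac{\mathsf E|V_n-nV|}{\sqrt{nV}}=O(1).
$$

So there is a standard Gaussian $N$, independent of $Y^n$, with $\mathsf E|\bar T-\sqrt{nV}N|\le C_0$ for a constant $C_0$.

A reproduction of either variable is then a reproduction of the other, with each distortion increased by at most $C_0$. If $S$ is generated from $(\bar T,Y^n)$, then $I(N;S)\le I(N;S|Y^n)\le I(\bar T;S|Y^n)$. If $S$ is generated from $N$, then $I(\bar T;S|Y^n)\le I(N;S)$. Theorem 1 now gives the first claim with $C=C_0+4$.

For the second claim we use the Shannon lower bound. Let $\tau_i=\sqrt{\delta_i}(\sqrt{\delta_1}+\sqrt{\delta_2})$, and let $\zeta$ have density $(\tau_1+\tau_2)^{-1}\exp(-z^-/\tau_1-z^+/\tau_2)$. Then

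$$
\mathsf E\,\zeta^-=\delta_1,\qquad \mathsf E\,\zeta^+=\delta_2,\qquad h(\zeta)=\log e+2\log(\sqrt{\delta_1}+\sqrt{\delta_2}).
$$

By Gibbs' inequality, $\zeta$ maximizes differential entropy among variables whose negative and positive parts have means at most $\delta_1$ and $\delta_2$. This gives the lower bound in

$$
\tfrac12\log(2\pi e)-h(\zeta)\le\rho_{\mathcal N}(\delta_1,\delta_2)\le\tfrac12\log\big(2\pi e(1+\mathrm{Var}\,\zeta)\big)-h(\zeta).
$$

The upper bound follows by taking $S=N-\zeta$ with $\zeta$ independent of $N$. The two sides differ by $o(1)$ as $\delta_1,\delta_2\to0$. Substituting $\delta_i=(D_i\pm C)/\sqrt{nV}$ completes the proof. $\blacksquare$

### E. Proof of Theorem 4

The set $\mathscr I^\infty_{XY}$ is convex, because the normalized regions at blocklengths $m$ and $n$ both lie in the one at blocklength $mn$. It also contains the ceiling.

**1)** Write $A_1=\alpha+\gamma$, $A_2=\beta+\gamma$, $B_1=h_1-\alpha$ and $B_2=h_2-\beta$, and let

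$$
o=(0,0,0),\quad m_1=(h_1,0,0),\quad m_2=(0,h_2,0),\quad r_1=(h_1,h_2,-h_2),\quad r_2=(h_2,h_2,-h_2).
$$

The floor of $\mathscr J_{XY}$ consists of the triangle $om_2r_2$ in the plane $A_1=0$ and the polygon $om_1r_1r_2$ in the plane $A_2=0$. Say that a point is *approached under* some equalities if it is a limit of points of $\mathscr I^\infty_{XY}$ that satisfy them exactly. We have the following.

- By the strong functional representation lemma, $m_2$ is approached under $A_1=B_2=0$, and $m_1$ under $A_2=B_1=0$.
- Apply Theorem 1 to $(X^n,Y^n)$ with the constant $S=nh_2$, whose distortions are $O(\sqrt n)$. This shows that $m_2$ is approached under $\alpha=0$. Likewise $m_1$ is approached under $\beta=0$.
- By the law of large numbers, the value of $\Sigma$ for $(X^n,Y^n)$ is $nh_2+o(n)$. Since $\gamma\ge-\beta\ge-h_2$, the normalized points of Lemma 2 have $\gamma\to-h_2$ and $\beta\to h_2$. Thus $r_2$ is approached under $A_1=A_2=0$ and under $A_1=B_2=0$, while $r_1$ is approached under $B_1=A_2=0$ and under $B_1=B_2=0$.

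A convex set and its closure have the same relative interior. Hence, if all vertices of a polytope are approached within its affine hull, its relative interior lies in $\mathscr I^\infty_{XY}$. This applies to the triangle, the polygon, and the segments $or_2$, $m_2r_2$ and $m_1r_1$. Their relative interiors cover the floor outside $F_1\cup F_3\cup F_5$. Mixing with the ceiling gives all points of $\mathscr J_{XY}$ above them.

Each point of $F_1\setminus\{m_2\}$ is approached along its own vertical line: mix $o$ with the points approaching $m_2$ under $\alpha=0$. The same holds for $F_3\setminus\{m_1\}$. For $F_5$, mix the points approaching $r_2$ under $A_1=B_2=0$, which have $\alpha\le h_2$, with those approaching $r_1$ under $B_1=B_2=0$. Mixing with the ceiling gives everything strictly above these floor points. What remains lies above $m_2$ or $m_1$, that is, in $F_2\cup F_4$.

**2)** A point of $F_5$ attained at blocklength $n$ has $U$ independent of $Y^n$ and $Y^n=f(X^n,U)$ for some function $f$. Then

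$$
p(x^n|y^n)=\sum_up(u)\,p(x^n|y^n,u)\le\mathsf P\{f(x^n,U)=y^n\}.
$$

Summing over $y^n$ with $x^n=(x,\dots,x)$ gives $\ell(x)^n\le1$. This proves the first assertion.

Suppose now that $\ell\le1$. By the Birkhoff–von Neumann theorem, there is a random injection $g:\mathcal Y\to\mathcal X$ with $\mathsf P\{g(y)=x\}=p(x|y)$. Taking $U=g$ independent of $Y$ and $X=g(Y)$ attains $r_1$.

If $\ell\equiv1$, then $|\mathcal X|=\sum_x\ell(x)=|\mathcal Y|$. Each map $f(\cdot,u)$ is onto, because $U$ is independent of $Y^n$, and is therefore a bijection. So $H(X^n|Y^n,U)=0$, and only $r_1$ is attained.

In the remaining case, $\mu=-\mathsf E\log\ell(X)>0$. We may assume $h_1>h_2$. By convexity it suffices to approach $r_2$ within $F_5$.

*Construction.* Let $g^n:\mathcal Y^n\to\mathcal X^n$ apply independent copies of $g$ to the coordinates. Define a random map $f:\mathcal X^n\to\mathcal Y^n$ as the inverse of $g^n$ on its image. For every other $x^n$, draw $f(x^n)\sim p(\cdot|x^n)$ independently. Let $U=(g^n,f)$ be independent of $Y^n$. Given $U$ and $Y^n=y^n$, draw $X^n$ uniformly from

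$$
\mathcal L=\big\{x^n:\ f(x^n)=y^n,\ (x^n,y^n)\text{ has the same joint type as }(g^n(y^n),y^n)\big\}.
$$

This set contains $g^n(y^n)$, so it is nonempty.

*Distribution.* Given $y^n$, the joint type has the correct law, because $g^n(y^n)\sim p(\cdot|y^n)$. The law of $X^n$ given $y^n$ is invariant under coordinate permutations that fix $y^n$, so it is uniform on each conditional type class. Hence $(X^n,Y^n)$ is exactly i.i.d. with pmf $p_{XY}$, and $U$ gives a point of $F_5$.

*Size of $\mathcal L$.* Fix $y^n$ and a conditional type class $\mathcal C$ of positive probability whose joint type is within $n^{-1/3}$ of $p_{XY}$. Then $|\mathcal C|=2^{nh_1+o(n)}$. Each $x^n\in\mathcal C$ has $p(y^n|x^n)=2^{-nh_2+o(n)}$, and lies in the image of $g^n$ with probability $\prod_i\ell(x_i)=2^{-n\mu+o(n)}$.

By Markov's inequality, at least half of $\mathcal C$ lies outside the image, except with exponentially small probability. Given such a $g^n$, Chebyshev's inequality shows that $f$ maps at least $2^{n(h_1-h_2)-o(n)}$ elements of $\mathcal C$ to $y^n$, again except with exponentially small probability. There are polynomially many classes, and the joint type of $(g^n(Y^n),Y^n)$ is within $n^{-1/3}$ of $p_{XY}$ with probability tending to 1. Therefore

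$$
H(X^n|Y^n,U)=\mathsf E\log|\mathcal L|\ge n(h_1-h_2)-o(n),
$$

so $\alpha\to h_2$, as required.

**3)** On $F_1$ we have the Markov chain $X^n-Y^n-U$, with $U$ independent of $X^n$. The matrix $p(x^n|y^n)$ is invertible, so $U$ is also independent of $Y^n$, as in [19]. Hence $\beta=0$.

On $F_2$ we have the same Markov chain and $H(Y^n|X^n,U)=0$. Since all $p(x^n|y^n)$ are positive, the pmfs $p(y^n|x^n,u)$ and $p(y^n|u)$ have the same support. So $H(Y^n|U)=0$ and $\gamma=I(X;Y)$.

The segments $F_3$ and $F_4$ are symmetric. Finally, $\sum_x\ell(x)=|\mathcal X|$, so either $\ell\equiv1$ or some $\ell(x)>1$, and item 2 settles $F_5$. $\blacksquare$
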